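# A SHORT CONVERGENCE PROOF FOR EXTRAGRADIENT DIANA: ONE LEMMA FOR BOTH CLASSES OF COMPRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extragradient DIANA solves strongly monotone distributed variational inequalities while the workers upload only compressed vectors. Its linear convergence was established by two long, separate computations, one for unbiased compressors and one for contractive compressors with error feedback. We derive both theorems from a single short lemma, keeping the original stepsizes, Lyapunov weights and rate $1-\gamma\mu$. Two observations make this possible. First, the memory terms of each Lyapunov function form one norm, in which the compression step is a contraction. Second, the method with error feedback is exactly an optimistic gradient method whose hint includes the accumulated error. The proof is elementary and self-contained, and it covers a whole interval of memory stepsizes.

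## 1 INTRODUCTION

Variational inequalities (VIs) give a common language to minimization, saddle point and equilibrium problems. For $Z\subseteq\mathbb R^d$ and $F\colon\mathbb R^d\to\mathbb R^d$, the task is to

$$\text{find } z^*\in Z \text{ with } \langle F(z^*),z-z^*\rangle\ge 0 \text{ for every } z\in Z. \tag{1}$$

In the distributed setting $F=\frac1M\sum_{i=1}^M F_i$, and only worker $i$ can evaluate $F_i$. Uploads to the server are expensive, so they pass through a possibly random map $Q\colon\mathbb R^d\to\mathbb R^d$ of one of two kinds.

**Definition 1.1 (Unbiased compressor).** For some $\omega\ge1$ and all $z$, we have $\mathbb EQ(z)=z$ and $\mathbb E\|Q(z)\|^2\le\omega\|z\|^2$.

**Definition 1.2 (Contractive compressor).** For some $\alpha\in(0,1]$ and all $z$, we have $\mathbb E\|Q(z)-z\|^2\le(1-\alpha)\|z\|^2$.

**Example 1.3.** Keeping $n$ uniformly chosen coordinates and multiplying them by $d/n$ is unbiased with $\omega=d/n$. Keeping the $n$ coordinates of largest modulus is contractive with $\alpha=n/d$.

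Anonymous (n.d.), called *the source* below, introduced a version of Extragradient DIANA for each class. Its main results, Theorems 2.5 and 2.8, state that both converge linearly. This note gives a simpler proof of both.

### 1.1 Brief literature review

The extragradient method is due to Korpelevich (1976). Popov (1980) replaced its first operator call by a stored value, and Rakhlin & Sridharan (2013) allowed an arbitrary prediction, or *hint*. Our distance estimate is the standard one for such optimistic methods; see Gidel et al. (2019) for the strongly monotone case.

Turning to compression, DIANA (Mishchenko et al., 2024; Horváth et al., 2023) compresses the difference between a gradient and a learned shift. We reuse its expansion of the squared shift error, in a different norm. Splitting a residual into a contracting part and a drift is familiar from EF21 (Richtárik et al., 2021) and EF-BV (Condat et al., 2022). The virtual iterate and the recursion for the error vector come from Stich et al. (2018) and Karimireddy et al. (2019). Gorbunov et al. (2020) combined error feedback with DIANA for minimization.

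For VIs, MASHA (Beznosikov et al., 2022b) handles both compressor classes but periodically sends full operators. Parfenov et al. (2026) analyze an optimistic DIANA method for a weighting problem, with a sublinear rate. The closest predecessor of our lemma is the unified theorem of Beznosikov et al. (2022a), which assumes an auxiliary sequence that contracts and controls the hint error. Its rate is at best $1-\gamma\mu/16$, and it leaves the construction of that sequence to each application.

The source's proofs are the only ones we know for its two theorems. We take the algorithms and all Lyapunov weights from it, but use none of its estimates. Table 1 compares the arguments.

*Table 1: Structure of the proofs.*

| | Source, unbiased | Source, contractive | This work |
|---|---|---|---|
| Distance estimate | its (7)–(11) | redone with perturbation terms, its (16)–(21) | done once for both methods |
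| Memory recursions | two, coupled | two, coupled | one, the same for both methods |
| Operator drift | two tuned Young splittings | nested Young splittings with fourth roots | triangle inequality |
| Role of the weights | solve a system of inequalities | solve a system of inequalities | define a norm |

### 1.2 Our contributions

- **One argument.** Lemma A.1 reduces each theorem to three short estimates. No outside convergence result is invoked.
- **Full strength.** All stepsizes, weights and rates are unchanged. The memory stepsize $\beta$ may range over an interval, where the source fixes one value.
- **Precise statements.** The source's displayed Lyapunov functions differ by misprints from those in its proofs. We prove the theorems for the latter and show that the corrections are necessary (Remark 2.9).

## 2 ALGORITHMS AND ANALYSIS

The following assumptions are made for all $z,z'\in Z$.

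**Assumption 2.1.** $\|F_i(z)-F_i(z')\|\le L_i\|z-z'\|$ for each $i$. Put $\hat L^2=\frac1M\sum_i L_i^2$.

**Assumption 2.2.** $\|F(z)-F(z')\|\le L\|z-z'\|$.

**Assumption 2.3.** $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$, where $\mu>0$.

We also spell out the conventions that the source uses implicitly. Neither algorithm projects, so the query points $z^{k+1/2}$ are taken to lie in $Z$, which is automatic for $Z=\mathbb R^d$. The set $Z$ is not a single point. Each iteration uses fresh randomness, and in Algorithm 1 the workers compress independently, as in equation (9) of the source.

Omitting a worker index means averaging over workers, as in $h^k=\frac1M\sum_i h_i^k$. An uncompressed vector costs one unit of communication, and a compressed one costs $1/q_\omega$ or $1/q_\alpha$ units in expectation.

### 2.1 Extragradient DIANA for unbiased compressors

**Algorithm 1.** Starting from any $z^0$ and $h_i^0$, repeat for $k=0,1,\dots$

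$$\begin{aligned}
z^{k+1/2}&=z^k-\gamma h^k, & \Delta_i^k&=F_i(z^{k+1/2})-h_i^k, & \hat\Delta_i^k&=Q(\Delta_i^k),\\
z^{k+1}&=z^k-\gamma(h^k+\hat\Delta^k), & h_i^{k+1}&=h_i^k+\beta\hat\Delta_i^k .
\end{aligned}$$

**Theorem 2.4** (Theorem 2.5 of the source). *Under Assumptions 2.1–2.3, run Algorithm 1 with an unbiased compressor, $\beta\in[\frac1{2\omega},\frac1\omega]$ and*

$$0<\gamma\le\min\left\{\frac1{4\omega\mu},\ \frac1{8\sqrt{30}\,\omega L},\ \frac{\sqrt M}{40\sqrt6\,\omega^{3/2}\hat L}\right\}.$$

*Then $\mathbb EV^K\le(1-\gamma\mu)^KV^0$ for all $K$, where*

$$V^k=\|z^k-z^*\|^2+\frac{200\omega^2\gamma^2}{M}\cdot\frac1M\sum_{i=1}^M\|\Delta_i^k\|^2+40\omega\gamma^2\|\Delta^k\|^2 .$$

**Corollary 2.5.** *With the largest admissible $\gamma$, the communication needed for $\mathbb E\|z^K-z^*\|^2\le\varepsilon$ is*

$$\mathcal O\left(\frac1{q_\omega}\Big(\omega+\frac{\omega L}{\mu}+\frac{\omega^{3/2}\hat L}{\mu\sqrt M}\Big)\log\frac1\varepsilon\right).$$

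**Remark 2.6.** The source has $\beta=1/(1+\omega)$ in its pseudocode and $\beta=1/\omega$ in its theorem. Our interval contains both.

### 2.2 Extragradient DIANA for contractive compressors

Each worker now also stores its accumulated compression error $e_i^k$.

**Algorithm 2.** Starting from any $z^0$, $h_i^0$ and $e_i^0$, repeat for $k=0,1,\dots$

$$\begin{aligned}
z^{k+1/2}&=z^k-\gamma h^k, & \Delta_i^k&=F_i(z^{k+1/2})-h_i^k,\\
\hat\Delta_i^k&=Q(\Delta_i^k+e_i^k), & e_i^{k+1}&=e_i^k+\Delta_i^k-\hat\Delta_i^k,\\
\tilde\Delta_i^k&=Q(\Delta_i^k), & h_i^{k+1}&=h_i^k+\beta\tilde\Delta_i^k,\\
z^{k+1}&=z^k-\gamma(h^k+\hat\Delta^k).
\end{aligned}$$

**Theorem 2.7** (Theorem 2.8 of the source). *Under Assumptions 2.1 and 2.3, run Algorithm 2 with a contractive compressor, $\beta\in[\frac14,1]$ and*

$$0<\gamma\le\min\left\{\frac{\alpha}{8\mu},\ \frac{\alpha^2}{16\sqrt{1772}\,\hat L}\right\}.$$

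*Then $\mathbb EV^K\le(1-\gamma\mu)^KV^0$ for all $K$, where*

$$V^k=\|z^k-\gamma e^k-z^*\|^2+\frac{7088\gamma^2}{\alpha^3}\cdot\frac1M\sum_{i=1}^M\|\Delta_i^k\|^2+\frac{276\gamma^2}{\alpha}\cdot\frac1M\sum_{i=1}^M\|e_i^k\|^2 .$$

The interval contains both the value $\beta=1-\alpha/8$ of the source's theorem and the value $\beta=1/2$ of its experiments.

**Corollary 2.8.** *With the largest admissible $\gamma$, the communication needed for $\mathbb E\|z^K-z^*\|^2\le\varepsilon$ is*

$$\mathcal O\left(\frac1{q_\alpha}\Big(\frac1\alpha+\frac{\hat L}{\mu\alpha^2}\Big)\log\frac1\varepsilon\right).$$

**Remark 2.9.** The source's two statements omit the square on the last norm in $V^k$. Its second statement also shows $z^k$ where its proof uses $z^k-\gamma e^k$. Each of these misprints, read literally, gives a false claim. The iterate $z^k$ itself costs only a constant: if $W^k$ is the function of Theorem 2.7 with first term $\|z^k-z^*\|^2$, then

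$$\mathbb EW^K\le1.3\,(1-\gamma\mu)^KW^0 .$$

These facts are proved at the end of Appendix C.

## REFERENCES

Anonymous. DIANA with compression for distributed variational inequalities: Eliminating the need to transmit full gradients. Manuscript under double-blind review, n.d.

A. Beznosikov, A. Gasnikov, K. Zainulina, A. Maslovskiy, and D. Pasechnyuk. A unified analysis of variational inequality methods: Variance reduction, sampling, quantization and coordinate descent. arXiv:2201.12206, 2022a.

A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, and A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. *NeurIPS*, 2022b.

L. Condat, K. Yi, and P. Richtárik. EF-BV: A unified theory of error feedback and variance reduction mechanisms for biased and unbiased compression in distributed optimization. *NeurIPS*, 2022.

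G. Gidel, H. Berard, G. Vignoud, P. Vincent, and S. Lacoste-Julien. A variational inequality perspective on generative adversarial networks. *ICLR*, 2019.

E. Gorbunov, D. Kovalev, D. Makarenko, and P. Richtárik. Linearly converging error compensated SGD. *NeurIPS*, 2020.

S. Horváth, D. Kovalev, K. Mishchenko, P. Richtárik, and S. Stich. Stochastic distributed learning with gradient quantization and double-variance reduction. *Optimization Methods and Software*, 38(1):91–106, 2023.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12:747–756, 1976.

K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. *Optimization Methods and Software*, 2024.

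V. Parfenov, N. Bashirov, D. Medyakov, D. Bylinkin, and A. Beznosikov. Unlocking the potential of weighting methods in federated learning through communication compression. arXiv:2612.20567, 2026.

L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*, 28:845–848, 1980.

A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

S. U. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

## A NOTATION AND GENERAL INEQUALITIES

• **Notation.** Write $x^k=z^{k+1/2}$. The expectation $\mathbb E_k$ conditions on everything before the compressions of iteration $k$, including $x^k$. For a random vector $\xi$ and a random tuple $u_\bullet=(u_1,\dots,u_M)$, define the $L^2$ norms

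$$|\xi|^2=\mathbb E\|\xi\|^2,\qquad |u_\bullet|^2=\frac1M\sum_{i=1}^M\mathbb E\|u_i\|^2 .$$

The average $u$ of a tuple satisfies $|u|\le|u_\bullet|$. All norms below are finite, by induction on $k$. Finally, put

$$\delta_k=|x^{k+1}-x^k|/\gamma,\qquad D_i^k=F_i(x^{k+1})-F_i(x^k).$$

• **General inequalities.** Assumptions 2.1 and 2.2 give, respectively,

$$|D_\bullet^k|\le\gamma\hat L\delta_k,\qquad |D^k|\le\gamma L\delta_k. \tag{2}$$

Assumption 2.3 and (1) give

$$\langle F(x),x-z^*\rangle\ge\mu\|x-z^*\|^2\qquad(x\in Z). \tag{3}$$

Every Lipschitz constant of $F$ is at least $\mu$, so $\mu\le L$ and $\mu\le\hat L$.

In the next lemma, $w^k$ is the hint, $v^k$ is its correction, and $r_k$ measures the error in the workers' memory.

**Lemma A.1.** *Suppose that random vectors $y^k,w^k,v^k$ satisfy*

$$x^k=y^k-\gamma w^k,\qquad y^{k+1}=x^k-\gamma v^k,\qquad \mathbb E_k[w^k+v^k]=F(x^k). \tag{4}$$

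*Suppose also that $\gamma\mu\le\rho\le\frac18$ and that numbers $r_k\ge0$ satisfy*

$$\text{(a) } |v^k|\le\sqrt\rho\,r_k,\qquad \text{(b) } \delta_k\le|w^k|+2\sqrt\rho\,r_k,\qquad \text{(c) } r_{k+1}\le\sqrt{1-8\rho}\;r_k+\sqrt\rho\,\delta_k .$$

*Then $\Phi_k=|y^k-z^*|^2+\gamma^2r_k^2$ satisfies $\Phi_{k+1}\le(1-\gamma\mu)\Phi_k$.*

*Proof.* Expand both squared distances around $x^k$ and use (4):

$$|y^{k+1}-z^*|^2-|y^k-z^*|^2=-2\gamma\,\mathbb E\langle F(x^k),x^k-z^*\rangle+\gamma^2|v^k|^2-\gamma^2|w^k|^2 .$$

By (3), the expected inner product is at least $\mu|x^k-z^*|^2\ge\frac\mu2|y^k-z^*|^2-\mu\gamma^2|w^k|^2$. With (a) and $2\gamma\mu\le\frac12$, this gives

$$|y^{k+1}-z^*|^2\le(1-\gamma\mu)|y^k-z^*|^2+\gamma^2\rho\,r_k^2-\tfrac{\gamma^2}2|w^k|^2. \tag{5}$$

Now insert (b) into (c). Since $\sqrt{1-8\rho}\le1-4\rho$, we get $r_{k+1}\le(1-2\rho)r_k+2\rho\cdot\frac{|w^k|}{2\sqrt\rho}$. By convexity of the square,

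$$r_{k+1}^2\le(1-2\rho)r_k^2+\tfrac12|w^k|^2. \tag{6}$$

Add $\gamma^2$ times (6) to (5). The hint terms cancel, and $\gamma^2r_k^2$ has coefficient $1-\rho\le1-\gamma\mu$. □

In the two applications we omit the superscript $k$ on the current vectors.

## B PROOF OF THEOREM 2.4

*Proof.* Algorithm 1 has the form (4) with $y=z$, $w=h$ and $v=\hat\Delta$. Define a Hilbert norm on random tuples by

$$N(u_\bullet)^2=40\omega\Big(|u|^2+\frac{5\omega}{M}|u_\bullet|^2\Big),\qquad\text{and put}\qquad r_k=N(\Delta^k_\bullet),\quad \rho=\frac1{24\omega}.$$

Then $\Phi_k=\mathbb EV^k$ and $\gamma\mu\le\gamma L\le\rho\le\frac18$. The errors $\hat\Delta_i-\Delta_i$ are conditionally independent and centered, so Definition 1.1 gives

$$|\hat\Delta|^2\le|\Delta|^2+\frac\omega M|\Delta_\bullet|^2,\qquad|\hat\Delta_\bullet|^2\le\omega|\Delta_\bullet|^2. \tag{7}$$

**(a)** The first bound in (7) gives $|v|^2\le r_k^2/(40\omega)\le\rho r_k^2$.

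**(b)** This follows from (a), since $x^{k+1}-x^k=-\gamma\big(w+(1+\beta)v\big)$ and $\beta\le1$.

**(c)** By (7), $N(\hat\Delta_\bullet)^2\le(\omega+\frac15)r_k^2\le\frac65\omega r_k^2$. Thus the workers together act as one unbiased compressor in the norm $N$. Expanding the square, and using unbiasedness for the cross term, gives

$$N(\Delta_\bullet-\beta\hat\Delta_\bullet)^2\le\Big(1-2\beta+\frac65\omega\beta^2\Big)r_k^2\le\Big(1-\frac45\beta\Big)r_k^2\le(1-8\rho)r_k^2,$$

where the last two steps use $\frac12\le\beta\omega\le1$. By (2) and the stepsize bound,

$$N(D_\bullet)^2\le\gamma^2\Big(40\omega L^2+\frac{200\omega^2\hat L^2}{M}\Big)\delta_k^2\le\Big(\frac1{48\omega}+\frac1{48\omega}\Big)\delta_k^2=\rho\,\delta_k^2 .$$

Since $\Delta_\bullet^{k+1}=(\Delta_\bullet-\beta\hat\Delta_\bullet)+D_\bullet$, the triangle inequality gives (c).

Iterating Lemma A.1 proves the theorem. □

*Proof of Corollary 2.5.* We have $\|z^K-z^*\|^2\le V^K$, so $K\ge(\gamma\mu)^{-1}\log(V^0/\varepsilon)$ iterations suffice. Each costs a worker $1/q_\omega$ units. □

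## C PROOF OF THEOREM 2.7

*Proof.* Put

$$y=z-\gamma e,\qquad w=h-e,\qquad v=\Delta+e .$$

Then $x=y-\gamma w$ and $w+v=F(x)$. Also $y^{k+1}=x-\gamma(\hat\Delta+e^{k+1})=x-\gamma v$, so (4) holds exactly. Define a norm on pairs of random tuples by

$$N(u_\bullet,u'_\bullet)^2=\frac{7088}{\alpha^3}|u_\bullet|^2+\frac{276}{\alpha}|u'_\bullet|^2,\qquad\text{and put}\qquad r_k=N(\Delta^k_\bullet,e^k_\bullet),\quad\rho=\frac\alpha{64}.$$

Then $\Phi_k=\mathbb EV^k$ and $\gamma\mu\le\gamma\hat L\le\rho\le\frac18$.

**(a)** By the Cauchy–Schwarz inequality and $\frac1{7088}+\frac1{276}\le\frac1{256}$,

$$|v|\le|\Delta_\bullet|+|e_\bullet|\le\Big(\frac{\alpha^3}{7088}+\frac\alpha{276}\Big)^{1/2}r_k\le\frac{\sqrt\rho}2\,r_k. \tag{8}$$

**(b)** We have $x^{k+1}-x^k=-\gamma(w+e+\hat\Delta+\beta\tilde\Delta)$. By Definition 1.2 and the triangle inequality, compression at most doubles an $L^2$ norm. Hence $\delta_k\le|w|+3|e_\bullet|+4|\Delta_\bullet|$, and (8) gives (b).

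**(c)** Write $\Delta_i-\beta\tilde\Delta_i=(1-\beta)\Delta_i+\beta(\Delta_i-\tilde\Delta_i)$. Convexity and Definition 1.2 give

$$|\Delta_\bullet-\beta\tilde\Delta_\bullet|^2\le(1-\alpha\beta)|\Delta_\bullet|^2\le\Big(1-\frac\alpha4\Big)|\Delta_\bullet|^2 .$$

Definition 1.2 and the inequality $(s+t)^2\le(1+\frac\alpha2)s^2+(1+\frac2\alpha)t^2$ give

$$|e^{k+1}_\bullet|^2\le(1-\alpha)|e_\bullet+\Delta_\bullet|^2\le\Big(1-\frac\alpha2\Big)|e_\bullet|^2+\frac2\alpha|\Delta_\bullet|^2 .$$

Add these two bounds with the weights of $N$. Since $2\cdot276\le7088/8$,

$$N(\Delta_\bullet-\beta\tilde\Delta_\bullet,\,e_\bullet^{k+1})^2\le\Big(1-\frac\alpha8\Big)r_k^2=(1-8\rho)r_k^2 .$$

By (2) and the stepsize bound,

$$N(D_\bullet,0)^2\le\frac{7088}{\alpha^3}\cdot\frac{\alpha^4}{256\cdot1772}\,\delta_k^2=\rho\,\delta_k^2 .$$

Since $\Delta^{k+1}_\bullet=(\Delta_\bullet-\beta\tilde\Delta_\bullet)+D_\bullet$, the triangle inequality gives (c).

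Iterating Lemma A.1 proves the theorem. □

*Proof of Corollary 2.8.* We have $\|z^K-z^*\|^2\le2\|y^K-z^*\|^2+2\gamma^2\|e^K\|^2\le2V^K$. So $K\ge(\gamma\mu)^{-1}\log(2V^0/\varepsilon)$ iterations suffice, and each costs a worker $2/q_\alpha$ units. □

*Proof of Remark 2.9.* Both $V^k$ and $W^k$ are at least $256\gamma^2\|e^k\|^2$, and their square roots differ by at most $\gamma\|e^k\|$. Each is therefore at most $(17/16)^2$ times the other. Since $(17/16)^4<1.3$, the bound on $\mathbb EW^K$ follows from Theorem 2.7.

To refute the literal readings, take $d=M=1$, $Z=\mathbb R$, $F(z)=z$, $Q=\mathrm{id}$ and $\omega=\alpha=1$. Choose $h^0=z^0/(1+\gamma)$, so that $\Delta^0=0$.

In Algorithm 1, $\Delta^1=-\gamma z^0/(1+\gamma)$. Without the last square, $V^1\ge40\gamma^3z^0/(1+\gamma)$, which exceeds $V^0=(z^0)^2$ for small $z^0>0$.

In Algorithm 2, take $z^0=1$ and $e^0=-1/(276\gamma)$. Then $W^0=1+\frac1{276}$, or $1+\gamma$ without the last square. For small $\gamma$, both values are less than $(z^1)^2=\big(\frac1{1+\gamma}+\frac1{276}\big)^2\le W^1$.

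Finally, suppose that only the square is omitted from $V^k$ in Theorem 2.7. Take $z^0=t>0$ and $e^0=t/\gamma$. Then $y^0=0$ and $V^0=276\gamma t$, whereas $V^1\ge(y^1)^2=\gamma^2t^2/(1+\gamma)^2$, which is larger for large $t$. □
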